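# Optimal Parameter-Free Average Consensus with Compressed Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an average consensus algorithm with compressed messages whose linear rate does not depend on the network. On any connected graph with $n$ agents and diameter $D$, and for any (possibly biased) compression operator with relative error $\omega<1$, it reaches accuracy $\epsilon$ in
$$O\Big(\frac{D}{1-\omega}+\frac{\log(n/\epsilon)}{\log(1/\omega)}\Big)$$
rounds. Earlier guarantees multiply a network term by $\log(1/\epsilon)$, whereas here the two terms add. The agents need no identifiers and no knowledge of $n$, $D$, the spectral gap, or $\omega$. For $\epsilon\le n^{-2}$, we prove a matching lower bound on every graph, valid for all algorithms.

## I. Introduction

We study average consensus among $n\ge2$ agents on a network. Agent $i\in[n]$ holds $\mathbf x_i(0)\in\mathbb R^d$, talks only to its neighbors, and maintains an estimate $\mathbf x_i(t)$ of
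$$\bar{\mathbf x}:=\frac1n\sum_{i=1}^n\mathbf x_i(0).\tag{1}$$
This task is a basic subroutine of decentralized optimization and inference.

Gossip algorithms solve it by repeated local averaging, at a speed set by the spectral gap $\delta$ of a mixing matrix [2]. Olshevsky [3] used momentum to make the convergence time linear in $n$. Koloskova et al. [4] showed that gossip tolerates arbitrary contractive compression, with time proportional to $\delta^{-2}$.

Toghani and Uribe [1] combined these ideas in Scalable Compressed Gossip (*SCG*). Their main theorem gives the rate $1-\Theta(1/n)$, provided that the compression error satisfies $\omega=O(n^{-2})$ and that the agents know $n$ up to a constant factor. The strongest later guarantee that we know is for *Ascent-gossip* [5], which allows every $\omega<1$ by compressing repeatedly inside each Chebyshev step. In all these bounds, each additional digit of accuracy costs at least order $n$ rounds on a ring.

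Additive bounds are familiar in other models. Over exact links one can elect a leader, build a breadth-first tree, and pipeline sums along it [7]. With identifiers, the election takes $O(D+\log n)$ rounds of constant-size messages [8]. Trees that carry exact coordinates are used for learning in [9], [10]. Closest in spirit is [11], which relays successive refinements of one source along a line of additive-noise channels with a known signal-to-noise ratio. Our agents have no exact links and no tree to start from. Every message, including those that organize the network, passes through a biased random operator of unknown quality.

In this paper, we show that an additive bound still holds. Our contributions are:

- We present a parameter-free algorithm with linear rate $\omega^c$, for an absolute constant $c>0$, on every connected graph and for every $\omega<1$.
- We prove a finite-precision version, so the gain does not come from hiding information in real numbers.
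- We prove a lower bound that determines the optimal number of rounds up to an absolute constant.

Section II gives the setup, the algorithm, and the results. Section III contains the proofs, and Section IV concludes.

**⋄ Notation:** The matrices $\mathbf X(t)$ and $\overline{\mathbf X}$ have rows $\mathbf x_i(t)$ and $\bar{\mathbf x}$. We set $\Psi(t)=\|\mathbf X(t)-\overline{\mathbf X}\|_F$ and $R=\max_i\|\mathbf x_i(0)\|$. Vector norms are Euclidean, and $\mathbf e$ is the first standard basis vector. An algorithm is *$\epsilon$-accurate at round $t$* if $\mathbb E\Psi(t)\le\epsilon\|\mathbf X(0)\|_F$ for all inputs. The proof in [1] uses the same normalization, through its constant $C_0$.

## II. Problem Setup, Algorithm, & Results

**⋄ Communication Network:** The graph is static, undirected, and connected. Its diameter is $D$, and $\mathcal N_i$ is the set of neighbors of $i$. Rounds are synchronous and start together. In each round, every agent chooses one vector $\mathbf v$ and broadcasts $Q(\mathbf v)$ to its neighbors. An agent sees its own message, can tell its links apart, and can draw private random numbers. There is no other communication.

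**⋄ Compression Operator:** As in [1], [4], [5], each call to $Q$ satisfies, conditionally on the past,
$$\mathbb E\|Q(\mathbf v)-\mathbf v\|^2\le\omega^2\|\mathbf v\|^2.\tag{2}$$
We take $\omega\in(0,1)$, which includes exact communication. Calls in the same round may be dependent, for instance through a shared seed. The class contains $\mathrm{rand}_k$, $\mathrm{top}_k$, and $\mathrm{qsgd}_k$ [1, Example 1]. Condition (2) implies that $Q(\mathbf 0)=\mathbf 0$ almost surely and that $\mathbb P(Q(\mathbf e)=\mathbf 0)\le\omega^2$.

**⋄ Algorithm:** Our method, *Pipelined Compressed Consensus* (*PCC*), is built from transfers, tracking, and phases. It borrows public copies from [4], repeated compression of a residual from [6], confirmation by the sender from feedback coding [12], random labels from [13], and the ratio of two sums from [14].

*Transfers.* To deliver a vector $\mathbf u$, the sender and its neighbors keep a common draft $\mathbf w$, initially $\mathbf 0$. They repeat the following *step* of three rounds. If the condition of a round fails, the sender broadcasts $Q(\mathbf 0)$.

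1. If $\|\mathbf u\|/16<\|\mathbf u-\mathbf w\|\le4\|\mathbf u\|$, send $Q(\mathbf u-\mathbf w)$. The message is added to $\mathbf w$.
2. If $\|\mathbf u-\mathbf w\|>4\|\mathbf u\|$, send $Q(\mathbf e)$. A nonzero message resets $\mathbf w$ to $\mathbf 0$.
3. If $\|\mathbf u-\mathbf w\|\le\|\mathbf u\|/16$, send $Q(\mathbf e)$. A nonzero message ends the transfer, with result $\tilde{\mathbf u}:=\mathbf w$.

The duration is random, but the result always satisfies $\|\tilde{\mathbf u}-\mathbf u\|\le\|\mathbf u\|/16$. We identify a scalar $u$ with $u\mathbf e$. For scalars, only the first coordinate of the message in round 1 is kept, which preserves (2).

*Tracking.* A *phase* lasts $T$ steps, and $s$ counts its completed steps. Each agent has a target $\mathbf y(s)$ and a public copy $\hat{\mathbf y}(s)$, with $\hat{\mathbf y}(0)=\mathbf 0$. It runs transfers back to back, starting at its own random times $0=s_0<s_1<\cdots$. Transfer $k$ carries $\mathbf u_k$ and updates the copy when it ends:
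$$\mathbf u_k:=\mathbf y(s_k)-\hat{\mathbf y}(s_k),\qquad \hat{\mathbf y}(s_{k+1}):=\hat{\mathbf y}(s_k)+\tilde{\mathbf u}_k.$$
The copy is constant between these times. A transfer still in progress at the end of the phase is dropped.

For Theorem 2 only, we use a floor $\phi>0$: if $\|\mathbf u_k\|<\phi$, then $\mathbf u_k$ is replaced by $\mathbf u_k-2\phi\mathbf e$ before the transfer. By default, $\phi=0$.

For a scalar target, the agent and its neighbors also compute the *lower copy*
$$\check y(s):=\max\big(\{0\}\cup\{\hat y(s_{k+1})-|\tilde u_k|:\ s_{k+1}\le s\}\big).$$
Since $|\tilde u_k-u_k|\le|u_k|/16\le|\tilde u_k|$, we have $\hat y(s_{k+1})-|\tilde u_k|\le\hat y(s_k)+u_k\le y(s_k)$. Hence the lower copy never overshoots:
$$\check y(s)\le\max\{0,y(0),\dots,y(s-1)\}.\tag{3}$$

*Phases.* Each agent enters a phase with an input $v_i$ or $\mathbf v_i$. Two of the three kinds of phase use levels $h_i$, which are known to the neighbors. Put
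$$\mathcal P_i=\{j\in\mathcal N_i:h_j<h_i\},\quad \mathcal C_i=\{j\in\mathcal N_i:h_j>h_i\},\quad p_i=\max\{1,|\mathcal P_i|\}.$$

- $\mathrm{Max}_\kappa$, for $v_i\ge0$ and $\kappa\in\{1,\frac12\}$, has target $y_i(s)=\max\{v_i,\ \kappa\max_{j\in\mathcal N_i}\check y_j(s)\}$. It returns $\check y_i(T)$, which the neighbors also know.
- $\mathrm{Up}$ has target $\mathbf y_i(s)=\big(\mathbf v_i+\sum_{j\in\mathcal C_i}\hat{\mathbf y}_j(s)\big)/p_i$. It returns $\mathbf y_i(T)$.
- $\mathrm{Down}$ has target $\mathbf y_i(s)=\mathbf v_i$ if $\mathcal P_i=\emptyset$, and $\mathbf y_i(s)=\sum_{j\in\mathcal P_i}\hat{\mathbf y}_j(s)/p_i$ otherwise. It returns $\mathbf y_i(T)$.

> **Algorithm 1: PCC, at agent $i$.** For $T=1,2,4,\dots$, run an *epoch* of six phases:
>
> 1. $R_i:=\mathrm{Max}_1(\|\mathbf x_i(0)\|)$. Let $\Pi_i$ be the projection onto $\{\mathbf x:\|\mathbf x\|\le2R_i\}$.
> 2. Draw $\xi_i$ uniformly from $[0,1]$. Set $b_i:=1$ if $\mathrm{Max}_1(\xi_i)\le\xi_i$, and $b_i:=0$ otherwise.
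> 3. $a_i:=\mathrm{Max}_{1/2}(b_i)$. For $j\in\mathcal N_i\cup\{i\}$, set $h_j:=\lfloor\log_2(1/a_j)\rfloor$, with $h_j=\infty$ if $a_j=0$.
> 4. $N_i:=\max\{1,\mathrm{Up}(1)\}$.
> 5. $\mathbf S_i:=\mathrm{Up}(\mathbf x_i(0))$.
> 6. Replace the current estimate by $\Pi_i\big(\mathrm{Down}(\Pi_i(\mathbf S_i/N_i))\big)$.

Line 2 elects a leader, and line 3 finds the distances to it. Lines 4–6 collect $n$ and $n\bar{\mathbf x}$ at the leader and spread their ratio. The projections limit the damage when an epoch fails. An epoch takes $18T$ rounds, and each agent stores $O(1)$ vectors per neighbor.

**⋄ Comparison:** Table I lists the guarantees. On a ring, where $\delta=\Theta(n^{-2})$, the bound of [5] is $O(n\log n\log(1/\epsilon)/(1-\omega))$, and ours is $O((n+\log(1/\epsilon))/(1-\omega))$. In the regime $\omega\le n^{-2}$ of [1], we replace $O(n\log(1/\epsilon))$ by $O(D+\log(1/\epsilon)/\log n)$. Unlike these gossip methods, *PCC* is nonlinear and draws its own random numbers.

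*Table I: Rounds needed for accuracy $\epsilon$, up to constants.*

| Algorithm | Rounds | Range of $\omega$ | Tuned with |
|---|---|---|---|
| Momentum gossip [3] | $n\log\frac1\epsilon$ | $0$ | $n$ |
| CHOCO-gossip [4] | $\frac{1}{(1-\omega)\delta^2}\log\frac1\epsilon$ | any | $\delta,\omega$ |
| SCG [1] | $n\log\frac1\epsilon$ | $O(n^{-2})$ | $n$ |
| Ascent-gossip [5] | $\frac{\log(1/\delta)}{(1-\omega)\sqrt\delta}\log\frac1\epsilon$ | any | $\delta,\omega$ |
| **PCC (this work)** | $\frac{D}{1-\omega}+\frac{\log(n/\epsilon)}{\log(1/\omega)}$ | any | nothing |

**⋄ Main Results:** We first state the convergence guarantee.

**Theorem 1 (PCC convergence).** *Let $Q$ satisfy (2), and let $c=1/10080$. On every connected graph, Algorithm 1 satisfies, for all $t\ge0$,*
$$\mathbb E\Psi(t)\le22\,n^{3/2}\big(64\,\omega^{-3/2}\big)^{D}\,\omega^{ct}\,R.\tag{4}$$
*In particular, for $\epsilon\in(0,1)$ it is $\epsilon$-accurate at every round $t\ge t_\epsilon$, where*
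$$t_\epsilon=O\Big(\frac{D}{1-\omega}+\frac{\ln(n/\epsilon)}{\ln(1/\omega)}\Big).\tag{5}$$

The projections ensure that $\Psi(t)\le3\sqrt n\,R$, so (5) also holds for the root mean square error.

Condition (2) alone does not limit the information in a message, since an algorithm could encode a long integer in the magnitude of a vector. The next result shows that the speedup does not rely on this.

**Theorem 2 (Finite precision).** *Let $\omega\ge1/2$ and $R\le1$. Run Algorithm 1 with $\phi=16^{-T}$, and with line 1 replaced by a silent phase that sets $R_i=1$. Then (4) holds with $R$ replaced by $\sqrt{3n}$. Moreover, every nonzero input to $Q$ in round $t$ has norm in $[16^{-t-1},(4n)^{t+1}]$.*

For example, let $Q$ keep the coordinate of largest magnitude and round that magnitude down to a power of two. Then $\omega^2=1-\frac3{4d}$, and a message in round $t$ needs only $O(\log(2dt\log_2 n))$ bits.

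For the lower bound we use the *erasure operator*, which returns $\mathbf v$ with probability $1-\omega^2$ and $\mathbf 0$ otherwise. It satisfies (2). Its use in lower bounds comes from [6], [15].

**Theorem 3 (Optimality).** *Let $Q$ be the erasure operator, with fresh coins in each round. Assume one of the following:*

*(a) the graph is any connected graph, all agents share one coin per round, and $\epsilon\le n^{-2}$;*

*(b) the graph is a path, the agents' coins are independent, and $\epsilon\le1/16$.*

*If an algorithm is $\epsilon$-accurate at round $t$, then*
$$t\ge\max\Big\{\frac{D}{8(1-\omega)},\ \frac{\ln(1/\epsilon)}{4\ln(1/\omega)}\Big\}.$$
*This holds even if the agents have identifiers and know the graph and $\omega$.*

In both cases this matches (5) up to an absolute constant. In (a), $\ln n\le\frac12\ln(1/\epsilon)$. In (b), $\ln n\le D$ and $\ln(1/\omega)\ge1-\omega$.

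## III. Convergence Analysis

We begin with three lemmas, which treat transfers, tracking, and phases in turn. Throughout,
$$z=\omega^{-1/70},\qquad A=2\omega^{-1/2},\qquad K=8A^3=64\,\omega^{-3/2}.$$

**Lemma 1.** *Condition on the past at the beginning of a step. Let $\tau$ be the number of steps that remain in an agent's current transfer, including this one.*

*(a) Whatever the current draft, $\mathbb E z^{\tau}\le A$.*

*(b) If the transfer begins with this step, then $\mathbb E[z^\tau\|\tilde{\mathbf u}-\mathbf u\|]\le\|\mathbf u\|/2$.*

*Proof.* Let $\lambda=\ln(1/\omega)$ and $m=1+\lceil6/\lambda\rceil$, so that $\omega^{2m}\le\omega^2\exp(-12)$. We claim that, from any state,
$$\mathbb P(\tau>4m)\le\omega^2/4.\tag{6}$$
If $\mathbf u=\mathbf 0$, then $Q(\mathbf e)$ is sent in round 3 of every step, and the probability is at most $\omega^{8m}\le\omega^2/4$.

Otherwise, let $r=\|\mathbf u-\mathbf w\|/\|\mathbf u\|$. Call an *attempt* the run of steps up to the next nonzero message in round 2 or 3. While $r\in(1/16,4]$, each step contracts $r^2$ by $\omega^2$ in conditional expectation. By Markov's inequality, $r$ stays in this interval through $m$ steps with probability at most $64^2\omega^{2m}$. Once it leaves, the draft is frozen, and $Q(\mathbf e)$ is sent in every step until the attempt ends. So, from any state, the attempt lasts more than $2m$ further steps with probability at most $4097\,\omega^{2m}$.

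The process $r^2$ is a nonnegative supermartingale throughout the transfer, because a reset decreases it. Starting from $\mathbf w=\mathbf 0$, its mean after the first round is at most $\omega^2$. By the maximal inequality, an attempt that starts from $\mathbf w=\mathbf 0$ ends in a reset with probability at most $\omega^2/16$.

If $\tau>4m$, then the current attempt or the next one takes more than $2m$ steps, or the next one ends in a reset. The total probability is at most $8194\,\omega^{2m}+\omega^2/16\le\omega^2/4$. This proves (6).

Iterating (6) gives $\mathbb P(\tau>4mj)\le(\omega^2/4)^j$. Also $z^{8m}\le2/\omega$, since $8m\lambda/70\le(16\lambda+48)/70\le\lambda+\ln2$. Therefore
$$\mathbb Ez^{2\tau}\le\sum_{j\ge0}z^{8m(j+1)}\Big(\frac{\omega^2}4\Big)^j\le\frac2\omega\sum_{j\ge0}\Big(\frac\omega2\Big)^j\le\frac4\omega=A^2.$$
Part (a) follows from Jensen's inequality.

Part (b) is trivial for $\mathbf u=\mathbf 0$. Otherwise, the final value $r_*$ of $r$ is at most $1/16$, and optional stopping gives $\mathbb Er_*^2\le\omega^2$. Thus $\mathbb Er_*^2\le\min\{\omega^2,16^{-2}\}\le\omega/16$. By Cauchy–Schwarz, $\mathbb E[z^\tau r_*]\le\sqrt{(4/\omega)(\omega/16)}=1/2$. ∎

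In the next two lemmas, we condition on the history before a phase. For the analysis, we let the phase continue forever, with no floor at times $s\ge T$. For an adapted sequence $\mathbf f$, set $\mathbf f(-1)=\mathbf 0$ and define the weighted variation
$$V(\mathbf f):=\mathbb E\sum_{s\ge0}z^s\|\mathbf f(s)-\mathbf f(s-1)\|.$$
This is a seminorm. If $V(\mathbf f)<\infty$, then the limit $\mathbf f(\infty)$ exists almost surely, and
$$\mathbb E\|\mathbf f(T)-\mathbf f(\infty)\|\le z^{-T}V(\mathbf f).\tag{7}$$

The key fact is that tracking multiplies $V$ by at most $K$, with the same weight $z$ on both sides. Each hop therefore costs a fixed delay and leaves the rate unchanged. Write $\Phi=4T\phi z^T$, which is zero by default.

**Lemma 2.** *Let $\mathbf y$ be an adapted target with $V(\mathbf y)<\infty$.*

*(a) We have $\hat{\mathbf y}(\infty)=\mathbf y(\infty)$ and $V(\hat{\mathbf y})\le K(V(\mathbf y)+\Phi)$.*

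*(b) If the target is scalar, nonnegative, and nondecreasing, then both statements also hold for $\check y$.*

*Proof.* Let $\mathbf y'(s)=\mathbf y(s)-2\phi\mathbf e$ at the times $s<T$ when the floor is applied, and $\mathbf y'(s)=\mathbf y(s)$ otherwise. Then $\mathbf y'$ is adapted, has the same limit as $\mathbf y$, and satisfies $V(\mathbf y')\le V(\mathbf y)+\Phi$. The transferred vectors are $\mathbf u_k=\mathbf y'(s_k)-\hat{\mathbf y}(s_k)$, so
$$\mathbf u_{k+1}=(\mathbf u_k-\tilde{\mathbf u}_k)+\mathbf y'(s_{k+1})-\mathbf y'(s_k).$$
With $s_{-1}=-1$, put
$$\alpha_k=\mathbb E\big[z^{s_k}\|\mathbf u_k\|\big],\qquad\beta_k=\mathbb E\Big[z^{s_k}\sum_{s_{k-1}<s\le s_k}\|\mathbf y'(s)-\mathbf y'(s-1)\|\Big].$$
Then $\alpha_0=\beta_0$, and Lemma 1(b) gives $\alpha_{k+1}\le\alpha_k/2+\beta_{k+1}$.

Let $s^+$ be the first $s_k$ that is at least $s$. By Lemma 1(a), the conditional mean of $z^{s^+-s}$, given the history at time $s$, is at most $A$. Hence
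$$\sum_k\alpha_k\le2\sum_k\beta_k=2\sum_{s\ge0}\mathbb E\big[z^{s^+}\|\mathbf y'(s)-\mathbf y'(s-1)\|\big]\le2AV(\mathbf y').$$
In particular, $\mathbf u_k\to\mathbf 0$ almost surely, so $\hat{\mathbf y}(\infty)=\mathbf y(\infty)$. Since $\|\tilde{\mathbf u}_k\|\le2\|\mathbf u_k\|$, Lemma 1(a) also gives
$$V(\hat{\mathbf y})=\sum_k\mathbb E\big[z^{s_{k+1}}\|\tilde{\mathbf u}_k\|\big]\le2A\sum_k\alpha_k\le4A^2V(\mathbf y').$$
This proves (a).

For (b), let $\ell(s)=\hat y(s_{k+1})-|\tilde u_k|$ for $s_{k+1}\le s<s_{k+2}$, and let $\ell(s)=0$ for $s<s_1$. Then $\check y$ is the running maximum of $\ell$, so its jumps are no larger than those of $\ell$. At time $s_{k+1}$, the sequence $\ell$ jumps by at most $2|\tilde u_k|+|\tilde u_{k-1}|$, where $\tilde u_{-1}=0$. By Lemma 1(a) and $A\ge2$,
$$V(\check y)\le V(\ell)\le(2+A)V(\hat y)\le8A^3V(y').$$
Finally, $\ell(s)\le\check y(s)\le y(\infty)$ by (3), and $\ell(s)\to y(\infty)$ because $\tilde u_k\to0$. ∎

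**Lemma 3.** *Let $\theta=K^{D+1}z^{-T}$.*

*(a) In $\mathrm{Max}_\kappa$, let $M_i=\max_j\kappa^{\operatorname{dist}(i,j)}v_j$. Then $y_i(s)$ and $\check y_i(s)$ lie in $[0,M_i]$ for all $s$, and*
$$\mathbb E[M_i-\check y_i(T)]\le\theta(M_i+2\Phi).$$

*For the next two parts, assume that there is an agent $o$ with $h_i=\operatorname{dist}(i,o)$ for all $i$.*

*(b) In $\mathrm{Up}$, $\ \mathbb E\|\mathbf y_o(T)-\sum_i\mathbf v_i\|\le\theta\big(\sum_i\|\mathbf v_i\|+n^2\Phi\big)$.*

*(c) In $\mathrm{Down}$, $\ \mathbb E\|\mathbf y_i(T)-\mathbf v_o\|\le\theta(\|\mathbf v_o\|+2\Phi)$ for every $i$.*

*Proof.* (a) The targets are nonnegative and nondecreasing, because the lower copies are. Neighbors $i,j$ satisfy $\kappa M_j\le M_i$. So (3) and induction on $s$ give $\check y_i(s)\le y_i(s)\le M_i$.

Fix $i$, choose $j$ attaining $M_i$, and take a shortest path $j=i_0,\dots,i_q=i$. Then $M_{i_l}=\kappa^lv_j$. Indeed, $M_{i_l}\ge\kappa^lv_j$ by definition, and $\kappa^{q-l}M_{i_l}\le M_i=\kappa^qv_j$. In particular, $y_{i_0}$ is constantly $v_j$, so $V(y_{i_0})=v_j$.

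If $f$ is nonnegative and increases to a constant $M$, summation by parts gives
$$V(f)=M+(z-1)\sum_{s\ge0}z^s\,\mathbb E[M-f(s)].\tag{8}$$
Suppose that $\check y_{i_{l-1}}$ increases to $M_{i_{l-1}}$. Since $\kappa\check y_{i_{l-1}}\le y_{i_l}\le M_{i_l}=\kappa M_{i_{l-1}}$, the target $y_{i_l}$ increases to $M_{i_l}$. Moreover, (8) yields $V(y_{i_l})\le\kappa V(\check y_{i_{l-1}})$. Induction along the path with Lemma 2(b) now gives $\check y_i(\infty)=M_i$ and
$$V(\check y_i)\le K^{q+1}M_i+(K+\dots+K^{q+1})\Phi\le K^{D+1}(M_i+2\Phi).$$
The claim follows from (7).

(b) An agent $j$ at level $h+1$ belongs to $\mathcal C_i$ for exactly $p_j$ agents $i$, all at level $h$. Let $W_h=\sum_{h_i=h}p_iV(\mathbf y_i)$. Applying Lemma 2(a) from the deepest level toward $o$, we find that all targets converge, with
$$W_h\le\sum_{h_i=h}\|\mathbf v_i\|+KW_{h+1}+K\Phi\sum_{h_j=h+1}p_j,$$
$$\sum_{h_i=h}p_i\mathbf y_i(\infty)=\sum_{h_i=h}\mathbf v_i+\sum_{h_j=h+1}p_j\mathbf y_j(\infty).$$
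Levels are at most $D$, and we have $p_o=1$ and $\sum_jp_j\le n^2$. Hence $\mathbf y_o(\infty)=\sum_i\mathbf v_i$ and $V(\mathbf y_o)\le K^D(\sum_i\|\mathbf v_i\|+n^2\Phi)$. Now apply (7).

(c) The target of $o$ is constantly $\mathbf v_o$. Every other target is an average of copies from the previous level. Lemma 2(a) and induction on the level give $\mathbf y_i(\infty)=\mathbf v_o$ and $V(\mathbf y_i)\le K^{h_i}\|\mathbf v_o\|+\Phi\sum_{l=1}^{h_i}K^l$. Again apply (7). ∎

We now prove the theorems.

*Proof of Theorem 1.* If $R=0$, all estimates are zero, so assume $R>0$. Fix an epoch with parameter $T$, and let $\mathbf x_i^+$ be its outputs. We show that
$$\mathbb E\max_i\|\mathbf x_i^+-\bar{\mathbf x}\|\le22\,n\sqrt\theta\,R.\tag{9}$$
Since $R_i\le R$, the error is always at most $3R$. We may therefore assume $\theta\le1$.

Let $o$ be the agent with the largest $\xi_i$, which is almost surely unique. We bound three failure probabilities using Lemma 3(a) and Markov's inequality.

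- Let $E_1$ be the event that $R_i\ge R/2$ for all $i$. Then $\mathbb P(E_1^c)\le2n\theta$.
- Let $E_2$ be the event that $b_i=1$ exactly for $i=o$. Lower copies do not overshoot, so $b_o=1$. Let $g$ be the gap between the two largest $\xi_i$. If $b_i=1$ for some $i\ne o$, then the output of line 2 at $i$ falls short of $\xi_o$ by at least $g$. Given the $\xi_i$, this has probability at most $n\theta/g$. Since $\mathbb P(g\le x)=1-(1-x)^n\le nx$, taking $x=\sqrt\theta$ gives $\mathbb P(E_2^c)\le2n\sqrt\theta$.
- Let $E_3$ be the event that $h_i=\operatorname{dist}(i,o)$ for all $i$. On $E_2$, line 3 has $M_i=2^{-\operatorname{dist}(i,o)}$, and $h_i$ is correct whenever $a_i>M_i/2$. Hence $\mathbb P(E_2\cap E_3^c)\le2n\theta$.

Thus $E=E_1\cap E_2\cap E_3$ fails with probability at most $6n\sqrt\theta$. Its complement contributes at most $18n\sqrt\theta R$ to (9).

The event $E$ is decided before line 4. Condition on a history in $E$. Lemma 3(b) gives
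$$\mathbb E|N_o-n|\le n\theta,\qquad\mathbb E\|\mathbf S_o-n\bar{\mathbf x}\|\le n\theta R.$$
Every $\Pi_i$ is nonexpansive and fixes $\bar{\mathbf x}$. Since $N_o\ge1$, the leader's input $\mathbf v_o=\Pi_o(\mathbf S_o/N_o)$ to the last phase satisfies
$$\|\mathbf v_o-\bar{\mathbf x}\|\le\|\mathbf S_o-N_o\bar{\mathbf x}\|\le\|\mathbf S_o-n\bar{\mathbf x}\|+|N_o-n|R.$$
Its expected error is therefore at most $2n\theta R$. As $\|\mathbf v_o\|\le2R$, Lemma 3(c) gives $\mathbb E\max_i\|\mathbf y_i(T)-\mathbf v_o\|\le2n\theta R$ in the last phase. So $E$ contributes at most $4n\theta R$, and (9) follows.

The epoch with parameter $T$ ends at round $18(2T-1)$. If it is the last one completed by round $t$, then $t<18(4T-1)$, so $T>t/72$. Using $D\ge1$,
$$\sqrt\theta=K^{(D+1)/2}\omega^{T/140}\le K^D\omega^{t/10080}.$$
Multiplying (9) by $\sqrt n$ proves (4) for $t\ge18$. For $t<18$, the estimates are still the inputs, and (4) follows from $\Psi(t)\le2\sqrt nR$.

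Finally, the right side of (4) is at most $\epsilon R\le\epsilon\|\mathbf X(0)\|_F$ as soon as
$$ct\ge\frac{3D}2+\frac{D\ln64+\ln(22n^{3/2}/\epsilon)}{\ln(1/\omega)}.$$
Since $\ln(1/\omega)\ge1-\omega$, this gives (5). ∎

*Proof of Theorem 2.* We first prove (9) with $R$ replaced by $1$ and $\theta$ replaced by $3n\theta$. Here $z\le2$. If $T\le D$, then $\theta>1$ and the claim is trivial. Otherwise,
$$\Phi\le4T\,8^{-T}\le2^{-T}\le2^{-D}.$$
The bounds of Lemma 3 are then at most $3\theta$ in line 2, $3\theta M_i$ in line 3, $2n^2\theta$ in lines 4 and 5, and $4\theta$ in line 6. The event $E_1$ holds automatically. So every estimate in the proof of (9) holds after the two replacements. The passage from (9) to (4) is unchanged.

For the range of the inputs to $Q$, fix a phase. Let $B_s$ be the largest norm of a public copy up to time $s$. The phase inputs have norm at most $2$, so $\|\mathbf y_i'(s)\|\le3+nB_s$, with $\mathbf y'$ as in Lemma 2. For $\mathrm{Max}$ phases, this uses Lemma 3(a). A transfer started at time $s$ therefore has $\|\mathbf u\|\le3+(n+1)B_s$.

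The resulting copy is within $\|\mathbf u\|/16$ of $\mathbf y_i'(s)$. Hence $B_{s+1}\le4+2nB_s$, and induction gives $B_s\le(4n)^s$. Together with the floor, this shows that $16^{-T}\le\|\mathbf u\|\le(4n)^T$ for every transfer in the phase.

Each nonzero input to $Q$ is either $\mathbf e$ or has norm between $\|\mathbf u\|/16$ and $4\|\mathbf u\|$. The epoch containing round $t$ has $T\le t$, which completes the proof. ∎

*Proof of Theorem 3.* We choose two sets $J$ and $I$ of $k$ agents each, at distance $L\ge D/2$ from one another. In (a), take $k=1$ and two agents at distance $D$. In (b), take the first and the last $k=\lceil n/4\rceil$ agents, so that $L=n-2k+1\ge(n-1)/2$. In both cases, $\sqrt\epsilon\le\min\{k/n,1/2\}$.

Consider two runs that use the same random choices. The agents of $J$ hold $\mathbf e$ in one run and $-\mathbf e$ in the other, and all other agents hold $\mathbf 0$. An agent outside $J$ has identical views in the two runs until it receives an unerased message from a neighbor whose views differ.

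After $t$ rounds, all agents whose views differ therefore lie within distance $Z_t$ of $J$, where $Z_t\sim\mathrm{Bin}(t,1-\omega^2)$. In (a), $Z_t$ counts the unerased rounds. In (b), we set $Z_t=Z_{t-1}+1$ if agent $k+Z_{t-1}$ is not erased in round $t$, and $Z_t=Z_{t-1}$ otherwise, using dummy coins beyond agent $n$.

On the event $Z_t<L$, the agents of $I$ have the same estimates in both runs. The two averages are $2k/n$ apart, so the two values of $\Psi(t)$ sum to at least $2k^{3/2}/n$. Both inputs have $\|\mathbf X(0)\|_F=\sqrt k$. Accuracy on both inputs thus requires
$$\mathbb P(Z_t<L)\le\epsilon n/k\le\sqrt\epsilon\le1/2.$$
First, $\omega^{2t}=\mathbb P(Z_t=0)\le\sqrt\epsilon$, so $t\ge\ln(1/\epsilon)/(4\ln(1/\omega))$. Second, Markov's inequality gives $1/2\le t(1-\omega^2)/L\le4t(1-\omega)/D$. ∎

## IV. Conclusions

We showed that, in compressed average consensus, the network costs only an initial delay. After that delay, the error decays at a rate set by the compression operator alone. One algorithm achieves this for all connected graphs and all $\omega<1$, and its round complexity is optimal on every graph for $\epsilon\le n^{-2}$.

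The results are theoretical. We did not optimize the constants, which are large, and we report no experiments. For constant $\epsilon$ on expanders, gossip bounds are smaller than ours by a factor $\log n$. Natural next steps are a version without restarts and extensions to directed and time-varying networks.

## References

[1] M. T. Toghani and C. A. Uribe, "Scalable average consensus with compressed communications," arXiv:2109.06996, 2021.

[2] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, 2004.

[3] A. Olshevsky, "Linear time average consensus and distributed optimization on fixed graphs," *SIAM J. Control Optim.*, 2017.

[4] A. Koloskova, S. U. Stich, and M. Jaggi, "Decentralized stochastic optimization and gossip algorithms with compressed communication," *ICML*, 2019.

[5] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, "Optimal regret for communication-efficient decentralized online learning," arXiv:2610.38334, 2026.

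[6] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," *NeurIPS*, 2022.

[7] D. Peleg, *Distributed Computing: A Locality-Sensitive Approach*, SIAM, 2000.

[8] A. Casteigts, Y. Métivier, J. M. Robson, and A. Zemmari, "Deterministic leader election takes $\Theta(D+\log n)$ bit rounds," arXiv:1605.01903, 2016.

[9] T. Vogels et al., "RelaySum for decentralized deep learning on heterogeneous data," arXiv:2110.04175, 2021.

[10] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[11] E. Domanovitz, A. Khina, T. Philosof, and Y. Kochman, "Information velocity of cascaded Gaussian channels with feedback," arXiv:2311.14223, 2023.

[12] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, 1979.

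[13] A. Itai and M. Rodeh, "Symmetry breaking in distributed networks," *Information and Computation*, 1990.

[14] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," *FOCS*, 2003.

[15] S. Yang, W. Yang, W. Jiang, and L. Zhang, "Distributed online convex optimization with efficient communication: Improved algorithm and lower bounds," arXiv:2601.04907, 2026.
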